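# Common Learning When Correlation Changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two agents who observe i.i.d. signals from finite sets commonly learn any parameter that each of them learns. Do the signals have to be identically distributed? We show that common learning can fail when nothing changes over time except the correlation between the agents' signals. For finite signals that are independent across time and uniformly informative, we give a necessary and sufficient condition for common learning. The only obstacles are signal pairs whose probability is of order $1/t$.

## 1 Introduction

Suppose a joint venture pays each of two agents 1 if both undertake it and an unknown parameter equals $\theta$. An agent who acts alone, or under the wrong parameter, loses $k$. Acting then requires that $\theta$ be common $q$-belief, with $q=k/(1+k)$. Cripps, Ely, Mailath and Samuelson (2006, 2008; henceforth CEMS) say that $\theta$ is *commonly learned* if this requirement is eventually met, with high probability, for every $q<1$. They prove that individual learning implies common learning when signals are finite and i.i.d. across time.

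Their assumption of identical distributions has two parts. Each agent's own signals are stationary, which she can check against her data. The dependence between the two streams is also stationary, which neither agent can check. Does this second part matter? One might think not, since the theorem of CEMS allows every fixed degree of dependence.

It does matter. Let each agent receive a binary signal of fixed precision in every period. In period $s$, with probability $s^{-\beta}$ the two signals are drawn separately, and otherwise they are copies of a single draw. The distribution of each agent's data does not depend on $\beta$. Yet common learning holds for every $\beta\ge0$ other than 1, and fails when $\beta=1$.

To see why, consider an agent whose evidence for $\theta$ is unusually weak, but just strong enough for her to act. If she expects almost no recent disagreements, she is confident that her partner's recent evidence is the same as hers. If she expects many, she is confident that his evidence is better, because fresh draws tend to favor the truth. If she expects a few, she must allow that his evidence is slightly worse, and doubt spreads.

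Our main result, Proposition 2, turns this observation into an exact criterion for arbitrary finite signal sets. It contains the theorem of CEMS and has two further consequences. First, it identifies the i.i.d. signals for which common learning survives vanishing perturbations. Signals with full support always have this property, and public signals never do. Second, it describes how common belief develops within the i.i.d. model. Common belief can be acquired, lost at an arbitrarily late date, and then regained (Proposition 1). The criterion confines such losses to a bounded number of windows, each of bounded length in logarithmic time.

These results are related to several lines of work.

**Identically Distributed Signals.** Frick, Iijima and Ishii (2023) show that common learning proceeds at the exponential rate of the slowest individual learner, irrespective of correlation. Cripps (2024) determines what is commonly learned when agents cannot identify the parameter. Awaya and Krishna (2025) show that correlation can reduce the commonality of beliefs. These papers take long-run limits for a given signal structure, whereas we allow the structure to move.

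**Failures of Common Learning.** The counter examples of CEMS use infinitely many signals or signals that depend on the past. Those of Steiner and Stewart (2011) and Cripps, Ely, Mailath and Samuelson (2013) use communication and a hidden Markov state, respectively. Ours has two signals and no dependence across time.

**Almost Public Information.** The fragility of coordination under slight noise goes back to Rubinstein (1989) and Carlsson and van Damme (1993). The closest antecedent of our mechanism is Rospuskova, Tamuz and Zhang (2026). They study infinitely many agents who observe overlapping sets of signals on a network. Coordination unravels along long paths on which neighbors differ by boundedly many signals, and can be sustained when they differ by many. They give separate necessary and sufficient conditions on the network. We have two agents, general joint distributions, and a single condition that is both necessary and sufficient.

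**Methods.** The sufficiency proof replaces the contraction argument of CEMS with hypercontractivity. Its use to show that small sets spread is due to Ahlswede and Gács (1976); see also O'Donnell (2014). It is closely related to the contraction of relative entropy used by Frick, Iijima and Ishii. Bounding contagion by its ex ante probability follows Kajii and Morris (1997). The necessity proof ranks histories by the solution of a Poisson equation, a familiar device for reversible Markov chains (Kipnis and Varadhan (1986)).

Section 2 sets out the model and a first example. Section 3 proves the criterion and draws its consequences. Section 4 shows how severe the failure can be, and that the range of harmful correlations widens when learning is slow.

## 2 The Framework

### 2.1 Independent Signals

Nature draws $\theta$ from a finite set $\Theta$ according to a prior $p$ with full support. Agents $n=1,2$ have disjoint finite signal sets $V_1=I$ and $V_2=J$. Let $V=I\cup J$ and $d=|V|$. By date $t$, each agent has privately observed one signal in each period $s=1,\dots,t$.

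**Assumption 1 (Independence)** *Conditional on $\theta$, the signal pairs are independent across periods. The pair in period $s$ has distribution $\pi_s^\theta\in\Delta(I\times J)$.*

Beliefs at date $t$ depend only on the distribution of the first $t$ pairs. We may therefore allow $\pi_s^\theta$ to depend on $t$ as well as $s$, and we suppress this in the notation. We speak of an *array* in general, and of a *process* when there is no dependence on $t$.

We call a pair $(i,j)$ a *cell* and $\pi_s^\theta(i,j)=\pi_s^\theta(j,i)$ its *weight*. We set $\pi_s^\theta(v,v')=0$ if $v$ and $v'$ belong to the same agent. The marginal probability of signal $v\in V$ is $m_s^\theta(v)$.

A *history* $h=(h_1,\dots,h_t)$ may belong to either agent, and a set of histories may contain histories of both. Given $h$, we write $h'$ for the other agent's random history. The prior measure is $P$, and $P^\theta$ is its conditional given $\theta$.

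### 2.2 Common q-Belief

Let $B_t^q(E)$ be the event that both agents assign probability at least $q$ to $E$ at date $t$, and let $C_t^q(E)=\bigcap_{k\ge1}[B_t^q]^k(E)$.

**Definition 1 (CEMS)** *The parameter $\theta$ is commonly learned if $P^\theta(C_t^q(\theta))\to1$ for every $q<1$.*

Say that a set $F$ of histories *supports $\theta$ at level $q$* if every $h\in F$ satisfies
$$P(\theta\mid h)\ge q\qquad\text{and}\qquad P(h'\in F\mid h)\ge q .$$
This property is preserved by unions. The characterization of common belief by evident events takes the following form.

**Lemma 1 (Monderer and Samet (1989))** *Up to a null set, $C_t^q(\theta)$ is the event that both histories lie in the largest set that supports $\theta$ at level $q$.*

With $\theta$ fixed, call $F$ *$\varepsilon$-closed* if $P^\theta(h'\notin F\mid h)\le\varepsilon$ for all $h\in F$. The intersection of an $\varepsilon$-closed set and an $\varepsilon'$-closed set is $(\varepsilon+\varepsilon')$-closed. An $\varepsilon$-closed set on which $P(\theta\mid h)\ge1-\varepsilon$ supports $\theta$ at level $1-2\varepsilon$.

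We often use Hoeffding's (1963) inequality: a sum of independent terms with ranges of lengths $l_s$ deviates from its mean by at least $x$, in a given direction, with probability at most $\exp(-2x^2/\sum l_s^2)$.

### 2.3 Between Perfect Correlation and Independence

In the *binary model*, $\theta\in\{-1,1\}$ is uniformly distributed and signals take the values $\pm1$. A draw in period $s$ has mean $\theta\sigma_s$, where $0<\sigma_s\le\frac12$. With probability $\eta_s$ the agents receive independent draws, and otherwise they receive the same draw. They are not told which has occurred.

The scale $1/t$ appears even when this model is i.i.d. Given $\sigma$ and $c>0$, let $N_+$ and $N_-$ be independent Poisson variables with means $c(1+\sigma)/4$ and $c(1-\sigma)/4$. Define $q^*(c)=\Pr(N_+\ge N_-)$, which lies in $(\frac12,1)$.

**Proposition 1** *Let $\sigma_s=\sigma$ and $\eta_s=\eta$ in all periods, and let $t\to\infty$ and $\eta t\to c$. If $q<q^*(c)$, then $P^\theta(C_t^q(\theta))\to1$. If $q>q^*(c)$, then $C_t^q(\theta)$ is eventually empty.*

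**Proof.** By symmetry take $\theta=1$. Suppose $h$ has $k$ plus signs. Under $\theta=1$, the count in $h'$ is $k$ plus a $\mathrm{Bin}(t-k,\eta(1+\sigma)/2)$ variable, minus an independent $\mathrm{Bin}(k,\eta(1-\sigma)/2)$ variable. Under $\theta=-1$ it is stochastically smaller. Uniformly over $k\ge t/2$, the probability that $h'$ has at least $k$ plus signs is thus at most $q^*(c)+o(1)$.

If a nonempty set supports $\theta=1$ at level $q>q^*(c)$, all its members have $k\ge t/2$. For large $t$, the member with the fewest plus signs gives a contradiction.

Conversely, let $F$ consist of the histories with $k\ge xt$, where $\frac12<x<\frac{1+\sigma}2$. Its $P^1$-probability tends to one, and so does the posterior on $\theta=1$, uniformly on $F$. The count in $h'$ is stochastically increasing in $k$, so $P^1(h'\in F\mid h)$ is smallest on $F$ at $k=\lceil xt\rceil$. Its limit there approaches $q^*(c)$ as $x\downarrow\frac12$. ∎

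We have $q^*(c)\to1$ both as $c\to0$ and as $c\to\infty$. For $\sigma=0.2$, however, $q^*(10)\approx0.753$. When $\eta$ is small, common $0.8$-belief is therefore acquired, is impossible around date $10/\eta$, and is later regained. Letting $\eta_s$ decline like $1/s$ will make this interruption permanent.

## 3 A Criterion for Common Learning

### 3.1 Assumptions

Fix the true parameter $\theta$, and write $\pi_s$ and $m_s$ for $\pi_s^\theta$ and $m_s^\theta$. For an agent $n$ and an alternative $\theta'\ne\theta$, let
$$\ell_s(v)=\log\frac{m_s^\theta(v)}{m_s^{\theta'}(v)},\qquad H_s=\sum_{v\in V_n}m_s(v)\ell_s(v).$$
Agent $n$'s log-likelihood ratio at $h$ is $\sum_s\ell_s(h_s)$. We suppress the dependence on $(n,\theta')$ here and in the quantities defined below.

**Assumption 2 (Uniform Learning)**

*(2.1) There is $\gamma>0$ such that every marginal probability, under every parameter, is at least $\gamma$.*

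*(2.2) For each agent and each pair $\theta\neq\theta'$, $\liminf_t\frac1t\sum_{s\le t}H_s>0$.*

For an i.i.d. process this is Assumption 3 of CEMS (2006). By Hoeffding's inequality, it implies that each agent learns exponentially fast. It places no restriction on correlation. Let $L=\log(1/\gamma)$, so that $|\ell_s|\le L$.

### 3.2 Preliminary Results: Heavy and Light Cells

For $0<b\le\gamma/d$, form a graph on $V$ whose edges are the cells with $\pi_s(i,j)\ge b$. Its components are the *$b$-classes* of period $s$. As $b\downarrow0$ they become the recurrent classes of CEMS, which are the values of the common part of Gács and Körner (1973).

Every signal lies in a cell of weight at least $\gamma/d$, so every $b$-class $R$ contains signals of both agents. Every cell that leaves $R$ has weight below $b$, so
$$|m_s(R\cap I)-m_s(R\cap J)|\le d^2b.\tag{1}$$

The mean evidence in $R$ is
$$e_s(R)=\frac{1}{m_s(R\cap V_n)}\sum_{v\in R\cap V_n}m_s(v)\ell_s(v).$$
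For $0<a\le b$, each $a$-class is a union of $b$-classes. Define the *secure evidence* by crediting each $a$-class with the mean evidence of its worst $b$-class:
$$W_s(a,b)=\sum_{a\text{-classes }C}m_s(C\cap V_n)\,\min\{e_s(R):R\subset C\text{ is a }b\text{-class}\}.$$
Then $-L\le W_s(a,b)\le H_s\le L$, and $W_s$ is nondecreasing in $a$. If no cell has weight in $[a,b)$, then $W_s(a,b)=H_s$. For $K\ge1$ and $t\ge Kd/\gamma$, let
$$\overline W_t(K)=\frac1t\sum_{s\le t}W_s\Big(\frac1{Kt},\frac Kt\Big).$$

The idea is that contagion cannot cross cells much lighter than $1/t$. Nor can it disturb the frequencies within a class held together by cells much heavier than $1/t$. It can, however, use the intermediate cells to move signals into the least favorable class. Lemmas 2 and 3 provide the tools for limiting contagion, and Lemma 4 the tool for producing it. None of them uses Assumption 2.2.

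**Containing doubt**

For $f\ge0$, write $\|f\|_{r,\mu}=(\sum_i\mu(i)f(i)^r)^{1/r}$.

**Lemma 2** *Let $\mu$ and $\nu$ be positive probability vectors on $A\subset I$ and $B\subset J$. Let $\chi$ be a nonnegative $A\times B$ matrix with row sums at most $\mu$ and column sums at most $\nu$. Suppose its entries of size at least $b>0$ connect $A\cup B$. Put $\tau=b/(8d)$ and $r=2/(1+\tau)$. Then for all $f,g\ge0$,*
$$\sum_{i,j}\chi(i,j)f(i)g(j)\le\|f\|_{r,\mu}\|g\|_{r,\nu}.$$

**Proof.** We may assume $\|f\|_{2,\mu}=\|g\|_{2,\nu}=1$. Let $\Delta$ be the difference between the largest and smallest of all the values of $f$ and $g$. A path of at most $d$ edges, each of weight at least $b$, joins the points where these values are attained. By Cauchy–Schwarz, $\sum\chi(i,j)(f(i)-g(j))^2\ge b\Delta^2/d$. Hence
$$\sum\chi fg=\tfrac12\sum\chi\,(f^2+g^2)-\tfrac12\sum\chi\,(f-g)^2\le1-4\tau\Delta^2 .$$

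Since $\min f\le1\le\max f$, we have $|f-1|\le\Delta$, and so
$$\sum\mu f^2\log f^2\le\sum\mu f^2(f^2-1)=\sum\mu(f^2-1)^2\le\Delta^2\sum\mu(f+1)^2\le4\Delta^2 .$$
Jensen's inequality, applied to $f^{r-2}$ under the probability vector $\mu f^2$, gives
$$\log\|f\|_{r,\mu}\ge\Big(\frac12-\frac1r\Big)\sum\mu f^2\log f^2\ge-2\tau\Delta^2 .$$
The same bound holds for $g$. The product of the norms is therefore at least $e^{-4\tau\Delta^2}\ge1-4\tau\Delta^2$. ∎

Now let $0<a\le b\le\gamma/d$, and let $S$ be a set of periods in which no cell has weight in $[a,b)$. Restrict histories to $S$. The *label* of a history records its owner and the $b$-class of each of its signals. For a set $U$ of histories, let
$$\langle U\rangle=\max_zP^\theta(U\mid z),$$
where $P^\theta(U\mid z)$ is the probability that the owner's history lies in $U$, given that it has label $z$.

**Lemma 3** *Let $\Lambda=\exp(2d^2at/\gamma^2)$ and $\tau=b/(8d)$. Suppose $\langle D\rangle\le\xi$ and $(2\xi)^\tau\le\varepsilon^2/(2\Lambda^2)$. Then there is an $\varepsilon$-closed set $F$, disjoint from $D$, with $\langle F^c\rangle\le2\xi$.*

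**Proof.** Fix $s\in S$ and $b$-classes $R,R'$, which are also $a$-classes. Let $\mu$ and $\nu$ be $m_s$ conditioned on $R\cap I$ and on $R'\cap J$. With $r=2/(1+\tau)$, we claim that for $f,g\ge0$,
$$\sum_{i\in R\cap I,\;j\in R'\cap J}\frac{\pi_s(i,j)}{m_s(R\cap I)}f(i)g(j)\le T(R,R')\,\|f\|_{r,\mu}\|g\|_{r,\nu},\tag{2}$$
where $T(R,R)=1+d^2a/\gamma$ and $T(R,R')=a/\gamma^2$ for $R'\ne R$.

For $R'=R$, apply Lemma 2 to $\pi_s/\max\{m_s(R\cap I),m_s(R\cap J)\}$ restricted to $R$, and use (1) with $a$ in place of $b$. For $R'\ne R$, use $\pi_s(i,j)<a\le(a/\gamma^2)m_s(i)\nu(j)$ and $r\ge1$. This proves (2). Note that $\sum_{R'}T(R,R')\le1+2d^2a/\gamma^2$.

Inequalities of the form (2) multiply across periods. Given functions $f$ and $g$ of histories with labels $z$ and $z'$, apply (2) to the last coordinate, holding the others fixed. This replaces $f$ and $g$ by their $r$-norms in that coordinate, and we continue by induction. Take $f$ and $g$ to be the indicators of sets $A$ and $U$, and sum over $z'$. We obtain
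$$P^\theta(h\in A,\ h'\in U\mid z)\le\Lambda\,\big(P^\theta(A\mid z)\,\langle U\rangle\big)^{(1+\tau)/2}.$$
By symmetry, this holds for labels of either agent.

Let $N(U)=\{h:P^\theta(h'\in U\mid h)>\varepsilon\}$. Taking $A=N(U)$ and $x=P^\theta(A\mid z)$ gives $\varepsilon x\le\Lambda x^{1/2}\langle U\rangle^{(1+\tau)/2}$. Thus
$$\langle N(U)\rangle\le(\Lambda/\varepsilon)^2\langle U\rangle^{1+\tau}.$$
Put $U_0=D$ and $U_{k+1}=D\cup N(U_k)$. If $\langle U_k\rangle\le2\xi$, then
$$\langle U_{k+1}\rangle\le\xi+(\Lambda/\varepsilon)^2(2\xi)^{1+\tau}\le2\xi .$$
The sets $U_k$ increase, and so stabilize at a set $U\supset D\cup N(U)$ with $\langle U\rangle\le2\xi$. Take $F=U^c$. ∎

By Assumption 1, $F$ remains $\varepsilon$-closed when viewed as a set of unrestricted histories.

**Spreading doubt**

Fix $K\ge1$, and let $a=1/(Kt)$ and $b=K/t\le\gamma/d$. In a given period, take an $a$-class $C$ and a $b$-class $R\subset C$, which we call the *target*. For $v\in C$, let $A(v)=R$ if $v\in R$, and $A(v)=C$ otherwise.

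**Lemma 4** *There is a constant $\Gamma$, depending only on $K$, $d$ and $L$, with the following property. If $g:C\to\mathbf R$ satisfies $\sum_Rg=0$ and $\sum_C|g|\le4L$, then there is $u:C\to\mathbf R$ such that, for all $v\in C$,*
$$\sum_{v'\in A(v)}\pi_s(v,v')\,(u(v)-u(v'))=g(v),\tag{3}$$
$$\sum_{v'\in A(v)}\pi_s(v,v')\,(u(v)-u(v'))^2\le\Gamma t.\tag{4}$$

**Proof.** On $R$, (3) is a linear system whose matrix is the Laplacian of a connected weighted graph. Since $\sum_Rg=0$, it has a solution, which we may take to vanish somewhere on $R$. Let $M=\max_R|u|$, and let $\mathcal E$ be the sum of $\pi_s(i,j)(u(i)-u(j))^2$ over the cells inside $R$.

Multiplying (3) by $u(v)$ and summing over $R$ gives $\mathcal E\le4LM$. Cauchy–Schwarz along a path gives $M^2\le d\mathcal E/b$. Hence $M\le4Ld/b$, and $M$, $\mathcal E$ and $bM^2$ are all $O(t)$.

For an extension of $u$ to $C$, let $\mathcal E'$ be the corresponding sum over the cells inside $C$ but not inside $R$. Each point of $C\setminus R$ is joined to $R$ by a path of such cells with weights at least $a$, so
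$$\max_C|u|\le M+\sqrt{d\mathcal E'/a}.$$
It follows that some extension minimizes $\frac12\mathcal E'-\sum_{C\setminus R}gu$. Its first-order conditions are (3) on $C\setminus R$.

Cells that leave $R$ have weight below $b$, so the extension by zero has objective at most $d^2bM^2$. At the minimizer, therefore,
$$\tfrac12\mathcal E'\le d^2bM^2+4LM+4L\sqrt{dKt\,\mathcal E'} .$$
This gives $\mathcal E'=O(t)$. The left side of (4) is at most $\mathcal E+\mathcal E'$. ∎

### 3.3 Common Learning

**Proposition 2** *Under Assumptions 1 and 2, $\theta$ is commonly learned if and only if, for both agents and every $\theta'\ne\theta$,*
$$\liminf_{t\to\infty}\overline W_t(K)\ge0\quad\text{for every }K\ge1.\tag{5}$$
*If this condition holds, then $1-P^\theta(C_t^q(\theta))$ is exponentially small in $t$ for every $q<1$. If it fails, there is $q<1$ for which $P^\theta(C_t^q(\theta))$ is exponentially small along a subsequence.*

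For a process that satisfies the condition, the Borel–Cantelli lemma then shows that $\theta$ is $P^\theta$-almost surely common $q$-belief at all but finitely many dates.

**Proof of necessity.** Suppose that $\overline W_t(K)\le-4\delta<0$ for some $n$, $\theta'$ and $K$, and for infinitely many $t$. Take such a $t$ large, and let $a=1/(Kt)$ and $b=K/t$. All error terms below are uniform over periods and histories.

*A ranking of histories.* In each $a$-class $C$ of each period $s$, choose as target a $b$-class $R$ that minimizes $e_s$. Let $f_s$ equal $\ell_s$ on $V_n$ and zero elsewhere. For $v\in C$, define
$$\kappa_s(v)=\frac{\sum_{R}m_sf_s}{\sum_Rm_s}=\tfrac12e_s(R)+O(1/t),$$
where the second equality follows from (1). Apply Lemma 4 in each $a$-class with $g=m_s(f_s-\kappa_s)$. This yields a function $u_s$ on $V$ and sets $A_s(v)$. Define
$$\Psi(h)=\sum_su_s(h_s),\qquad G=\Big\{h:\sum_s\kappa_s(h_s)\le-\delta t\Big\}.$$
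For agent $n$, the $P^\theta$-mean of $\sum_s\kappa_s(h_s)$ is $\frac t2\overline W_t(K)+O(1)\le-2\delta t+O(1)$. By Hoeffding's inequality, her history lies outside $G$ with exponentially small probability. By Lemma 1, it suffices to find $q<1$, independent of $t$, such that every set supporting $\theta$ at level $q$ is disjoint from $G$.

*Each history fears a lower one.* Let $F$ support $\theta$ at level $q\ge\frac12$, and let $h\in F\cap G$. If $h$ is agent $n$'s, then $P(\theta\mid h)\ge P(\theta'\mid h)$, so $\sum_sf_s(h_s)\ge\log(p(\theta')/p(\theta))$. If $h$ is the other agent's, the sum is zero. In both cases it is bounded below by a constant.

Let $\mathcal A$ be the event that $h'_s\in A_s(h_s)$ for every $s$. Each cell that it excludes has weight below $b$, so
$$P^\theta(\mathcal A\mid h)\ge\Big(1-\frac{dK}{\gamma t}\Big)^t\ge c_0\equiv e^{-2dK/\gamma}.$$
On $\mathcal A$ the two histories have the same $a$-classes, so $h'\in G$.

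Conditional on $\theta$, $h$ and $\mathcal A$, the increments $u_s(h_s')-u_s(h_s)$ are independent. By (3), their means are $\kappa_s(h_s)-f_s(h_s)+O(1/t)$. By (4), their second moments are at most $2\Gamma t/\gamma$. Hence $\Psi(h')-\Psi(h)$ has conditional mean at most $-\delta t/2$ and conditional variance at most $2\Gamma t^2/\gamma$.

By Cantelli's inequality, a variable with mean $-x<0$ and variance $y$ is negative with probability at least $x^2/(x^2+y)$. Setting $c_1=\delta^2/(\delta^2+8\Gamma/\gamma)$ and using $P(\theta\mid h)\ge\frac12$, we obtain
$$P\big(h'\in G,\ \Psi(h')<\Psi(h)\mid h\big)\ge\tfrac12c_0c_1 .$$

If $F\cap G$ is nonempty, choose $h$ to minimize $\Psi$ on it. The displayed event then implies $h'\notin F$, so $q\le1-\frac12c_0c_1$. For any larger $q$, the set $F\cap G$ is empty. ∎

**Proof of sufficiency.** Fix $n$, $\theta'$, $\varepsilon\in(0,1)$ and a subsequence of dates. We find $\delta>0$ and a further subsequence along which there are $\varepsilon$-closed sets with two properties:

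(a) each agent's history lies outside the set with exponentially small $P^\theta$-probability;

(b) every history of agent $n$ in the set satisfies $\sum_s\ell_s(h_s)\ge\delta t$.

Limits in Steps 1–4 are taken along this further subsequence.

*Step 1: Separating the scales.* Choose the subsequence so that, for each cell, the empirical distribution of $(t\pi_s(i,j))_{s\le t}$ converges weakly on the compact space $[0,\infty]$. Call the limit $Q_{ij}$, and let $\zeta(K)=\sum_{ij}Q_{ij}([K,\infty))$. The point $\infty$ is excluded, so $\zeta(K)\to0$ as $K\to\infty$.

For $K<K'<\infty$, let $S_t(K,K')$ be the set of periods in which no cell has weight in $[K/t,K'/t)$. Since $[K,K']$ is closed,
$$\limsup_t\big(1-|S_t(K,K')|/t\big)\le\zeta(K),\quad\text{whatever the value of }K'.\tag{6}$$

*Step 2: A positive margin.* Let $H=\liminf\frac1t\sum_sH_s>0$, and choose $K_0\ge1$ with $2L\zeta(K_0)<H/2$. Put
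$$\rho=\frac{\varepsilon\gamma}{4d},\qquad\delta=\frac{\rho H}{10K_0}.$$
Then choose $K>\max\{K_0,1/\rho\}$ with $2L\zeta(K)<\delta$. By (6) and (5), respectively,
$$\liminf_t\frac1t\sum_sW_s\Big(\frac{K_0}t,\frac Kt\Big)\ge\frac H2,\qquad\liminf_t\frac1t\sum_sW_s\Big(\frac\rho t,\frac Kt\Big)\ge0 .$$

For a set $Z$ of $\lfloor\rho t/K_0\rfloor$ periods, let $a_s=K_0/t$ on $Z$ and $a_s=\rho/t$ elsewhere. The average of $\frac1t\sum_sW_s(a_s,K/t)$ over all such $Z$ has lower limit at least $(\rho/K_0)(H/2)=5\delta$. For large $t$, we can thus choose $Z$ so that
$$\sum_sW_s(a_s,K/t)\ge4\delta t,\qquad\sum_sa_s\le2\rho .\tag{7}$$

*Step 3: The nearly public part.* For $v\in V$, let $\underline e_s(v)$ be the minimum of $e_s(R)$ over the $(K/t)$-classes $R$ inside the $a_s$-class of $v$. Define
$$F'=\Big\{h:\sum_s\underline e_s(h_s)\ge3\delta t\Big\}.$$
Given $\theta$ and any $h$, the expected number of periods in which $h_s$ and $h_s'$ lie in different $a_s$-classes is at most $\sum_sda_s/\gamma\le\varepsilon/2$. Hence $F'$ is $(\varepsilon/2)$-closed.

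By (7), the sum defining $F'$ has mean at least $4\delta t$ for agent $n$. By the bound just given, its mean for the other agent differs by at most $L$. Hoeffding's inequality shows that $F'$ has property (a).

*Step 4: The private part.* For $v\in V_n$, let $g_s(v)=\ell_s(v)-e_s(R)$, where $R$ is the $(K/t)$-class of $v$. Then $\ell_s\ge\underline e_s+g_s$ and $|g_s|\le2L$ on $V_n$.

We apply Lemma 3 with $S=S_t(K,K')$, $a=K/t$ and $b=K'/t$. Let $D$ consist of agent $n$'s histories with $\sum_{s\in S}g_s(h_s)<-\delta t$. Conditional on any label of agent $n$, these summands are independent, have mean zero, and have ranges of length at most $2L$. So
$$\langle D\rangle\le\xi\equiv\exp(-\delta^2t/(2L^2)).$$
The constant $\Lambda=\exp(2d^2K/\gamma^2)$ does not depend on $K'$, whereas
$$(2\xi)^\tau\to\exp\Big(-\frac{\delta^2K'}{16dL^2}\Big).$$
Fix $K'$ so large that this limit is below $\varepsilon^2/(8\Lambda^2)$. For large $t$, Lemma 3 gives an $(\varepsilon/2)$-closed set $F''$ that is disjoint from $D$ and has property (a).

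The set $F'\cap F''$ is $\varepsilon$-closed and has property (a). By (6) and the choice of $K$, for large $t$ each history of agent $n$ in it satisfies
$$\sum_s\ell_s(h_s)\ge3\delta t-\delta t-2L(t-|S|)\ge\delta t .$$
This is (b).

*Step 5: Conclusion.* Given $q<1$, take $\varepsilon=(1-q)/(4|\Theta|)$. Carry out the construction for each pair $(n,\theta')$, passing to successive subsequences, and intersect the resulting sets. The intersection is $\frac{1-q}2$-closed. By (b), the posterior on $\theta$ tends to one uniformly on it. It therefore eventually supports $\theta$ at level $q$.

Thus every subsequence has a further subsequence along which $1-P^\theta(C_t^q(\theta))$ is exponentially small. Applying this to a subsequence that attains the upper limit shows that
$$\limsup_t\frac1t\log\big(1-P^\theta(C_t^q(\theta))\big)<0. \qquad\blacksquare$$

### 3.4 Robustness

The first consequence is that only weights of order $1/t$ can do harm. Part (i) contains the theorem of CEMS, and part (ii) makes that theorem uniform over correlations.

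**Corollary 1**

*(i) Suppose a process satisfies Assumptions 1 and 2, and for each cell $s\pi_s^\theta(i,j)$ tends either to $0$ or to $\infty$. Then $\theta$ is commonly learned.*

*(ii) Fix $\Theta$, $p$, $I$, $J$, $\theta$, numbers $\gamma,H>0$, and $q<1$. There is $K$ with the following property. For every i.i.d. process with marginals at least $\gamma$ and all relative entropies $H_s$ at least $H$, we have $P^\theta(C_t^q(\theta))\ge q$ at every date $t\ge K$ outside the windows*
$$\Big[\frac1{K\pi^\theta(i,j)},\ \frac K{\pi^\theta(i,j)}\Big],\qquad\pi^\theta(i,j)>0.$$

**Proof.** (i) Fix $K$ and $x\in(0,1)$. For large $t$, no period in $[xt,t]$ has a cell with weight in $[1/(Kt),K/t)$. Hence $\overline W_t(K)\ge\frac1t\sum_sH_s-2Lx$. Letting $x\to0$ gives (5).

(ii) Otherwise, there are processes that violate the claim with constants $K_k\to\infty$, at strictly increasing dates $t_k$. Form an array that uses the $k$th process at date $t_k$ and the first process at all other dates. For each fixed $K$, eventually no cell has weight in $[1/(Kt),K/t)$, so (5) holds. This contradicts Proposition 2. ∎

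Proposition 1 shows that the windows cannot be dispensed with.

For the remaining results, fix one-period distributions $\pi=(\pi^\theta)_{\theta\in\Theta}$ whose marginals are positive and, for each agent, differ across parameters. Let $\pi^\otimes$ be the conditionally independent distributions with the same marginals. The recurrent classes of $\pi^\theta$ are the components of the graph of its positive cells.

**Corollary 2** *The following are equivalent.*

*(i) $\theta$ is commonly learned under every process with positive marginals that satisfies Assumption 1 and has $\pi_s\to\pi$.*

*(ii) $\theta$ is commonly learned under the process $\pi_s=(1-\frac1s)\pi+\frac1s\pi^\otimes$.*

*(iii) $e(R)\ge0$ for every recurrent class $R$ of $\pi^\theta$, both agents, and every $\theta'\neq\theta$.*

**Proof.** All these processes satisfy Assumption 2, and (i) implies (ii).

For the process in (ii), fix $x\in(0,1)$ and $K>\max\{\gamma^{-2},1/x\}$. In periods $s\in[xt,t]$, cells outside the support of $\pi^\theta$ have weights in $[\gamma^2/t,1/(xt)]$. For large $t$, the $(K/t)$-classes in these periods are therefore the recurrent classes, while $V$ is a single $(1/(Kt))$-class. Hence
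$$\limsup_t\overline W_t(K)\le(1-x)\min_Re(R)+xL .$$
Since $x$ is arbitrary, Proposition 2 shows that (ii) implies (iii).

Finally, suppose (iii) holds and $\pi_s\to\pi$. For fixed $K$ and large $s$ and $t$, each $(K/t)$-class is a union of recurrent classes. Its mean evidence is thus at least $-o(1)$ as $s\to\infty$, which gives (5). ∎

Condition (iii) has a simple reading. The number $e(R)$ is the relative entropy between the distributions of the agent's signal within $R$, under $\theta$ and $\theta'$, plus the log-likelihood ratio of $R$ itself. So whenever the public part of the signal misleads, the private part must make up for it on average. A distribution with one recurrent class always passes this test. A public signal always fails it, because some realization favors $\theta'$.

We can also say when the agents' own experiments guarantee common learning, whatever the path of correlation.

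**Corollary 3** *The parameter $\theta$ is commonly learned under every process that satisfies Assumption 1 and has the marginals of $\pi$ in every period if and only if*
$$\sum_{i\in A}m(i)\ell(i)\ge0\qquad\text{and}\qquad\sum_{j\in B}m(j)\ell(j)\ge0$$
*for every $\theta'\ne\theta$ and all $A\subset I$ and $B\subset J$ with $m(A)=m(B)$.*

**Proof.** There are finitely many differences $m(A)-m(B)$. By (1), for large $t$ every $(K/t)$-class $R$ therefore has $m(R\cap I)=m(R\cap J)$. The stated condition then gives $\overline W_t(K)\ge0$.

If the condition fails at $(A,B)$, both sets are nonempty and proper. Choose the joint distribution under $\theta$ to be supported on $A\times B$ and $(I\setminus A)\times(J\setminus B)$, with independent signals within each block. Then $A\cup B$ is a recurrent class that violates Corollary 2(iii). The process in Corollary 2(ii) has the required marginals, and $\theta$ is not commonly learned under it. ∎

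The condition holds for generic marginals, since these admit only the trivial pairs $(A,B)$. It fails whenever the two agents run the same experiment.

## 4 A Counter Example with Two Signals

In general, Proposition 2 gives failure along a subsequence and for $q$ close to one. In the binary model, failure can occur at every history, at every late date, and for $q$ close to $\frac12$. The same model shows what happens without Assumption 2.2. Let
$$\sigma_s=\sigma s^{-\alpha},\qquad\eta_s=\min\{1,cs^{-\beta}\},$$
where $0<\sigma\le\frac12$, $0\le\alpha<\frac12$, $c>0$ and $\beta\ge0$. When $\alpha=0$, each agent's signals are i.i.d. When $\alpha>0$, learning is slower than exponential.

**Proposition 3** *Each agent learns $\theta$ almost surely. Common learning fails if and only if*
$$1-2\alpha\le\beta\le1 .$$
*In that case there is $q<1$ such that $C_t^q(\theta)$ is empty for all large $t$. If $1-2\alpha<\beta<1$, this is true of every $q>\frac12$. If $\alpha=0$ and $\beta=1$, it is true of any given $q>\frac12$ for suitable $c$ and $\sigma$.*

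**Proof.** Take $\theta=1$. Let $\lambda_s=\log\frac{1+\sigma_s}{1-\sigma_s}$, which lies in $[2\sigma_s,3\sigma_s]$. The log-likelihood ratio $\ell(h)=\sum_s\lambda_sh_s$ has mean $E_t=\sum_s\lambda_s\sigma_s$, of order $t^{1-2\alpha}$. Since $\sum_s\lambda_s^2\le3E_t$, Hoeffding's inequality gives
$$P^1(\ell(h)<E_t/2)\le e^{-E_t/24}.\tag{8}$$
This bound is summable, so each agent learns almost surely.

*Common learning when $\beta>1$.* Given $\varepsilon$, choose $s_0$ with $\sum_{s>s_0}\eta_s\le\varepsilon$. The histories with $\sum_{s>s_0}\lambda_sh_s\ge E_t/3$ form an $\varepsilon$-closed set. Its probability tends to one by (8), and the posterior on $\theta=1$ tends to one uniformly on it.

*Common learning when $\beta<1-2\alpha$.* Here $\gamma=\frac14$ and $d=4$, and every cell up to date $t$ has weight at least $b=\eta_t/16$. For large $t$, apply Lemma 3 to all periods, with $a=1/t$, $D=\{h:\ell(h)<E_t/2\}$ and $\xi=e^{-E_t/24}$. Each agent has only one label, so (8) gives $\langle D\rangle\le\xi$. The number $\Lambda$ is constant, and $(2\xi)^\tau\to0$ because $\eta_tE_t\to\infty$. For every $\varepsilon$ we obtain $\varepsilon$-closed sets, with probability tending to one, on which $\ell\ge E_t/2$.

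*Failure when $1-2\alpha\le\beta\le1$.* Define
$$\Psi(h)=\sum_s\frac{\lambda_s}{\eta_s}h_s,\qquad\Delta=\Psi(h')-\Psi(h).$$
Suppose a nonempty set supports $\theta=1$ at level $q>\frac12$. Its $\Psi$-minimal member satisfies $\ell(h)\ge0$ and $P(\Delta<0\mid h)\le1-q$. It therefore suffices to bound the probability of $\Delta<0$ from below, conditional on any $h$ with $\ell(h)\ge0$ and on either parameter value $\tilde\theta$.

Under this conditioning, the events $h'_s\ne h_s$ are independent, with probabilities
$$\phi_s=\eta_s(1-\tilde\theta\sigma_sh_s)/2\in[\eta_s/4,\,3\eta_s/4].$$
The mean of $\Delta$ is $\tilde\theta E_t-\ell(h)\le E_t$. Its variance is
$$y^2=\sum_s4(\lambda_s/\eta_s)^2\phi_s(1-\phi_s)\ge\sum_s\frac{\sigma_s^2}{\eta_s}\ge\frac{\sigma^2}c\sum_ss^{\beta-2\alpha}.$$
Each centered summand is bounded in absolute value by $M=2\max_s\lambda_s/\eta_s$. By the Berry–Esseen theorem, the distribution function of the standardized sum is within $M/y$ of the standard normal distribution function $\Phi$. Thus
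$$\Pr(\Delta<0)\ge\Phi(-E_t/y)-M/y .\tag{9}$$
Since $\beta-2\alpha>-1$, there is a constant $A$, depending only on $\alpha$ and $\beta$, such that
$$\frac{E_t}y\le A\sigma\sqrt c\;t^{(1-2\alpha-\beta)/2},\qquad\frac My\le\frac A{\sqrt c}\,t^{(\beta-1)/2}+o(1).$$

If $1-2\alpha<\beta<1$, the right side of (9) tends to $\frac12$. If $\beta=1-2\alpha<1$, it is eventually bounded away from zero. If $\alpha=0$ and $\beta=1$, its lower limit can be brought arbitrarily close to $\frac12$ by taking $c$ large and then $\sigma$ small.

It remains to treat $\beta=1$ for arbitrary $\alpha$, $c$ and $\sigma$. Let $T=\sum_s\lambda_s$, which is of order $t^{1-\alpha}$. Choose $x>0$ such that the periods before $xt$ contribute at most $T/4$ to this sum for large $t$. Because $\ell(h)\ge0$, the periods with $h_s=1$ contribute at least $T/2$. So the set $Z$ of periods $s\ge xt$ with $h_s=1$ contributes at least $T/4$, and hence contains at least a fixed fraction of all periods.

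In each period of $Z$, a disagreement has probability at least $c/(4t)$ and lowers $\Psi$ by at least a fixed positive multiple of $T$. Some fixed number of such disagreements lowers $\Psi$ by more than $3T$. By the Poisson limit of the binomial distribution, at least this many occur with probability bounded away from zero.

The contribution to $\Delta$ from periods outside $Z$ is independent of this event. Its expected absolute value is at most $\sum_s2\lambda_s\phi_s/\eta_s\le3T/2$. By Markov's inequality, it is at most $3T$ with probability at least $\frac12$. Hence $\Pr(\Delta<0)$ is bounded away from zero. ∎

The level $\frac12$ cannot be lowered. For two agents and $q<\frac12$, the critical path theorem of Kajii and Morris (1997) shows that events with probability tending to one are common $q$-belief with probability tending to one. Apply it under $P^\theta$ to the event that both posteriors on $\theta$ are close to one. It follows that individual learning always yields common $q$-belief of $\theta$ for $q<\frac12$. Proposition 3 shows that no higher level than $\frac12$ can be guaranteed, even when signals are binary, independent across time, and identically distributed for each agent.
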